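\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\segffa}{\textsf{SEG-FFA}}

\title{Flip-Flop Anchoring as a Proximal Point Method:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chae, Yun, and Kim proved that stochastic extragradient with flip-flop anchoring (\segffa{}) converges at the rate $\tilde O(1/K^{1/3})$ on unconstrained convex-concave finite sums. Their proof expands an epoch to second order and estimates the remainder at length. We give a short, self-contained proof that avoids this expansion. Each component is visited twice in an epoch, and the midpoint of its two extrapolated points nearly coincides with the anchored output. An epoch is therefore a proximal point step with a third-order error, and a single induction gives the rate. The resulting theorem implies the original bound for \segffa{}, including its stepsize range, explicit constant, and dependence on the number $n$ of components. It needs no variance assumption, and the rate in $K$ holds for every sequence of permutations. The same estimate gives the $\tilde O(1/(nK^4))$ rate for strongly monotone problems.
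\end{abstract}

\section{Introduction}

Training a model against an adversary on $n$ data points leads to the problem
\begin{equation}\label{eq:problem}
\min_x\max_y\ f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y).
\end{equation}
For smooth convex-concave $f$, the extragradient (EG) method \cite{Korp76} finds a saddle point whenever one exists. Stochastic EG (SEG), which uses one component at a time, is more fragile. Chae, Yun, and Kim \cite{CYK} showed that same-sample SEG can diverge under uniform sampling, under random reshuffling, and under \emph{flip-flop} shuffling, in which a pass over the components is followed by the reversed pass.

They also found a remedy. Their method, \segffa{}, uses flip-flop shuffling, halves the extrapolation stepsize, and averages the first and last iterates of each epoch. Their main theorem \cite[Theorem~5.4]{CYK} says that the outputs $z^k$ of the epochs satisfy
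\[
\min_{0\le k\le K}\E\norm{Fz^k}^2=O\bigl((\log K)^2/K^{1/3}\bigr),
\]
where $F$ is the saddle gradient of $f$. The proof matches the Taylor expansion of an epoch with that of an EG step. To control the remainder, it unrolls products of averaged Jacobians, sums by parts, and bounds the resulting nested sums both pathwise and in mean square \cite[Appendices~D and~E]{CYK}. The symmetry of the epoch enters mainly as an identity between Taylor coefficients, which suggests a question.

\begin{quote}
\textbf{\textit{Can the convergence of \segffa{} be read directly from the symmetry of its two passes?}}
\end{quote}

\subsection{Our Contributions}

We show that it can, by comparing the epoch with an \emph{implicit} step.
\begin{itemize}
\item We add the formulas for the two extrapolated points of each component. The resulting identity \eqref{eq:pair} shows that an epoch is an inexact proximal point step (Propositions~\ref{prop:pair} and~\ref{prop:error}). Jacobians appear only in a one-line midpoint inequality.
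\item We deduce the main theorem of \cite{CYK} by one pathwise induction, which gives boundedness and the rate together (Theorem~\ref{thm:main}). An expectation is taken only at the end. This removes the variance assumption and the need for independent permutations.
\item From the same error bound we recover the strongly monotone rate of \cite[Theorem~5.5]{CYK} (Theorem~\ref{thm:strong}).
\end{itemize}
The complete proof of Theorem~\ref{thm:main} consists of identity \eqref{eq:pair} and Appendices~\ref{app:lemmata}, \ref{app:epoch}, and~\ref{app:main}. It invokes no result from the literature. Table~\ref{tab:compare} compares the two analyses.

\begin{table}[ht]
\centering
\caption{Two analyses of \segffa{} in the star-monotone setting.}
\label{tab:compare}
\small
\begin{tabular}{lll}
\toprule
& Chae et al.\ \cite{CYK} & This paper\\
\midrule
Reference method & extragradient & proximal point\\
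Cancellation & matching Taylor coefficients & pairing two visits\\
Error bounds & pathwise and mean square & pathwise only\\
Variance assumption & required & none\\
Permutations & independent and uniform & arbitrary (uniform for the factor $1/n$)\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

\paragraph{Shuffling and Anchoring}
Flip-flop shuffling was introduced by Rajput et al.\ \cite{Rajp22} for quadratic minimization. The method \segffa{}, its stepsize schedule, and the insight that a third-order error per epoch suffices are all due to Chae et al.\ \cite{CYK}. The recent survey \cite{Survey} quotes both rates for \segffa{} from that paper, and we know of no other proof of them.

\paragraph{Symmetric Splitting}
That a symmetric composition gains an order of accuracy is a classical principle of numerical integration \cite{Strang,HLW}. Shaw and Whalley \cite{SW} related flip-flop shuffling to Strang splitting and used this to reduce the bias of momentum methods in strongly convex minimization. The same principle motivates our pairing identity, although our proof uses neither flows nor order conditions.

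\paragraph{Inexact Proximal Point Methods}
Rockafellar \cite{Rock76} proved that the proximal point (PP) method tolerates summable errors. Our argument across epochs is a quantitative version of his. Analyzing explicit minimax methods as approximations of PP follows Mokhtari et al.\ \cite{Mokh20}, whose viewpoint also guided the design in \cite{CYK}.

\paragraph{Noise at the Solution}
We measure the effect of a permutation by partial sums of the components at the solution, an idea we take from Mishchenko et al.\ \cite{Mish20}. Lemma~\ref{lem:prefix} is a crude form of their sampling lemma. Lipschitz continuity of the components also replaces variance assumptions in other analyses of same-sample SEG; see \cite[Proposition~2.7]{YL}.

\section{Notations and Problem Settings}

Write $z=(x,y)$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$, and $F=\frac1n\sum_iF_i$. We abbreviate $F(z)$ to $Fz$. Norms are Euclidean norms and the induced operator norms. The $F_i$ may in fact be any operators with the following two properties.

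\begin{asmp}[Star-monotonicity]\label{as:star}
There are a point $z^*$ with $Fz^*=0$ and a constant $\mu\ge0$ such that $\langle Fz,z-z^*\rangle\ge\mu\norm{z-z^*}^2$ for all $z$.
\end{asmp}

This holds with $\mu=0$ if $f$ is convex-concave and has a saddle point, and with $\mu>0$ if $F$ is $\mu$-strongly monotone. The components need not be monotone.

\begin{asmp}[Smoothness]\label{as:smooth}
Each $F_i$ is $L$-Lipschitz, with $L>0$, and has an $M$-Lipschitz derivative $DF_i$.
\end{asmp}

Chae et al.\ assume in addition that
\begin{equation}\label{eq:variance}
\frac1n\sum_{i=1}^n\norm{F_iz-Fz}^2\le(\rho\norm{Fz}+\sigma)^2\qquad\text{for all }z.
\end{equation}
This excludes, for example, the two components $x_1y_1\pm x_2y_2$. We use only the number
\[
\sigma_*^2:=\frac1n\sum_{i=1}^n\norm{F_iz^*}^2,
\]
which is always finite and is at most $\sigma^2$ under \eqref{eq:variance}. For the iterates $z^k$ defined below, put
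\begin{equation}\label{eq:constants}
d_k:=\norm{z^k-z^*},\qquad \bar R:=2d_0+\frac{\sigma_*}{2L},\qquad B:=2L^2+4M(2Ld_0+\sigma_*).
\end{equation}

\section{\segffa{} as a Proximal Point Method}

An epoch of \segffa{} takes a point $z$, a stepsize $\eta$, and a permutation $\tau$. When discussing a single epoch, we relabel $F_{\tau(i)}$ as $F_i$. Starting from $a_0=z$, and turning around at $b_n=a_n$, the method computes
\begin{equation}\label{eq:method}
\begin{aligned}
u_i&=a_{i-1}-\tfrac\eta2F_ia_{i-1},\qquad & a_i&=a_{i-1}-\eta F_iu_i\qquad &&(i=1,\dots,n),\\
v_i&=b_i-\tfrac\eta2F_ib_i, & b_{i-1}&=b_i-\eta F_iv_i &&(i=n,\dots,1).
\end{aligned}
\end{equation}
It returns the anchored point $z^+=\frac12(a_0+b_0)$. Set $h:=n\eta$ and define the error $r$ by
\begin{equation}\label{eq:pp}
z^++hFz^+=z+r.
\end{equation}
An exact PP step would have $r=0$. Epoch $k\ge0$ maps $z^k$ to $z^{k+1}$, and its quantities carry the subscript $k$. Stepsizes are deterministic and nonnegative.

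\subsection{Proof Principle: Pairing the Two Visits}

Express $u_i$ from the beginning of the epoch and $v_i$ from its end:
\[
u_i=a_0-\eta\sum_{j<i}F_ju_j-\frac\eta2F_ia_{i-1},\qquad
v_i=b_0+\eta\sum_{j\le i}F_jv_j-\frac\eta2F_ib_i.
\]
Adding these gives
\begin{equation}\label{eq:pair}
u_i+v_i-2z^+=\eta\sum_{j<i}(F_jv_j-F_ju_j)+\frac\eta2(F_iv_i-F_ia_{i-1})+\frac\eta2(F_iv_i-F_ib_i).
\end{equation}
Every term on the right is a difference of one component at two nearby points. Hence all $n$ midpoints $\frac12(u_i+v_i)$ are close to the same point $z^+$, and the two updates with $F_i$ act like two evaluations of $F_i$ at $z^+$.

Each ingredient of the method has a visible role in \eqref{eq:pair}. Reversing the order pairs the terms with $j<i$. Halving the extrapolation step balances the terms with $j=i$. Anchoring makes the common midpoint the output.

To quantify this, call $a_{i-1},u_i,b_i,v_i$ the \emph{query points} of $F_i$. Let $e_i$ be the largest of their four distances from $z$, and let $\Delta:=(\frac1n\sum_ie_i^2)^{1/2}$.

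\begin{prop}\label{prop:pair}
Under Assumption~\ref{as:smooth}, $\norm r\le h^2L^2\Delta+\frac12hM\Delta^2$.
\end{prop}

A third-order bound on $r$ thus needs only a first-order bound on $\Delta$. The permutation enters that bound through a single number $\delta\ge0$, defined by
\begin{equation}\label{eq:delta}
S_i:=\sum_{j\le i}F_jz^*,\qquad \delta^2:=\frac2{n^3}\sum_{i=1}^{n-1}\norm{S_i}^2.
\end{equation}
This number does not depend on the iterates. It is always at most $\sigma_*$, and $\E\delta^2\le\sigma_*^2/n$ for a uniform permutation (Lemma~\ref{lem:prefix}).

\begin{prop}\label{prop:error}
Suppose that Assumption~\ref{as:smooth} holds and $Fz^*=0$. If $h\le\frac1{4L}$ and $\norm{z-z^*}\le\bar R$, then for every permutation
\[
\norm r\le Bh^3\bigl(2L\norm{z-z^*}+\delta\bigr).
\]
\end{prop}

Both propositions are proved in Appendix~\ref{app:epoch}.

\subsection{Convergence Analysis of \segffa}

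Errors of order $h_k^3$ can be summable while $\sum_kh_k^2$, which measures the progress of PP, diverges. This gives the main theorem.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:star} and~\ref{as:smooth} hold, and run \segffa{} with $h_k=n\eta_k$ satisfying
\begin{equation}\label{eq:steps}
h_k\le\frac1{4L}\quad\text{for all }k,\qquad \sum_{k\ge0}h_k^3\le\frac1{4BL}.
\end{equation}
\begin{enumerate}
\item[(i)] For every sequence of permutations, $\sum_{k\ge0}h_k^2\norm{Fz^{k+1}}^2\le\bar R^2$.
\item[(ii)] If each $\tau_k$ is uniformly distributed, then
\[
\sum_{k\ge0}h_k^2\,\E\norm{Fz^{k+1}}^2\le Q:=\Bigl(2d_0+\frac{\sigma_*}{2L\sqrt n}\Bigr)^2.
\]
\item[(iii)] Condition \eqref{eq:steps} holds for the schedule
\[
h_k=\frac{h_0\,2^{1/3}\log2}{(k+2)^{1/3}\log(k+2)}
\qquad\text{whenever }\ 0<h_0\le\frac1{4L}\ \text{ and }\ 8BLh_0^3\le1.
\]
With this schedule and uniform permutations, for every $K\ge1$,
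\begin{equation}\label{eq:rate}
\min_{1\le k\le K}\E\norm{Fz^k}^2\le\frac{Q}{(h_0\,2^{1/3}\log2)^2}\cdot\frac{(\log(K+3))^2}{(K+3)^{1/3}}.
\end{equation}
For arbitrary permutations, \eqref{eq:rate} holds without the expectation and with $\bar R^2$ in place of $Q$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. Part (iii) contains \cite[Theorem~5.4]{CYK}. Appendix~\ref{app:compare} checks that it also covers every stepsize allowed by the formal version of that theorem, with a constant that is no larger.

When $\mu>0$ the PP step is a contraction toward $z^*$, and a constant stepsize can be used.

\begin{thm}\label{thm:strong}
Let Assumptions~\ref{as:star} and~\ref{as:smooth} hold with $\mu>0$, and let each $\tau_k$ be uniformly distributed. If $h_k=h\le\bar h:=\min\{\frac1{4L},(\frac{\mu}{4BL})^{1/2}\}$, then
\begin{equation}\label{eq:strong}
\E d_K^2\le e^{-2\mu hK/5}d_0^2+\frac{4B^2\sigma_*^2h^4}{\mu^2n}.
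\end{equation}
In particular, if $nK>1$, the choice $h=\min\{\bar h,\,10\log(n^{1/4}K)/(\mu K)\}$ gives, with $\omega:=4\bar h/(5n)$,
\[
\E d_K^2\le e^{-\mu\omega nK/2}d_0^2+O\Bigl(\frac{(\log(n^{1/4}K))^4}{nK^4}\Bigr).
\]
\end{thm}

The last bound is that of \cite[Theorem~5.5]{CYK}; see Appendix~\ref{app:strong} for the proof. Neither theorem requires independence between epochs, so both apply when one random permutation is drawn and reused.

\section{Conclusion}

The two passes of \segffa{} evaluate each component almost symmetrically about the anchored output. This makes an epoch an inexact PP step, from which both convergence rates of \cite{CYK} follow. Randomness is needed only for the factor $1/n$ in the noise terms. Lipschitz continuity of the derivatives is used only in Lemma~\ref{lem:mid}, which is therefore the natural starting point for weakening that assumption.

\appendix

\section{Useful Lemmata}\label{app:lemmata}

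Both facts in this section are standard.

\begin{lem}[Midpoint inequality]\label{lem:mid}
Under Assumption~\ref{as:smooth}, for all $u$ and $v$,
\[
\bigl\lVert\tfrac12(F_iu+F_iv)-F_i\bigl(\tfrac{u+v}2\bigr)\bigr\rVert\le\tfrac M8\norm{u-v}^2.
\]
\end{lem}
\begin{proof}
With $m=\frac{u+v}2$ and $p=\frac{u-v}2$, the vector on the left is $\frac12\int_0^1\bigl(DF_i(m+tp)-DF_i(m-tp)\bigr)p\,dt$. Its norm is at most $\int_0^1tM\norm p^2\,dt=\frac M2\norm p^2$.
\end{proof}

\begin{lem}[Partial sums]\label{lem:prefix}
For every permutation, $\delta\le\sigma_*$. For a uniform permutation, $\E\delta^2\le\sigma_*^2/n$.
\end{lem}
\begin{proof}
If $n=1$ then $\delta=0$, so let $n\ge2$. Cauchy--Schwarz gives $\norm{S_i}^2\le in\sigma_*^2$. For a uniform permutation, $\E\langle F_jz^*,F_lz^*\rangle$ has the same value for all $j\ne l$. Expanding $\E\norm{S_n}^2=0$ shows that this value is nonpositive, so $\E\norm{S_i}^2\le i\sigma_*^2$. Insert these two bounds into \eqref{eq:delta} and use $\sum_{i<n}i\le n^2/2$.
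\end{proof}

\section{Within-Epoch Error Analysis}\label{app:epoch}

In both proofs we use $\eta\sum_je_j\le h\Delta$, which follows from Cauchy--Schwarz.

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Any two query points of $F_j$ are within $2e_j$ of each other. By \eqref{eq:pair}, the midpoint $m_i:=\frac12(u_i+v_i)$ therefore satisfies
\[
\norm{m_i-z^+}\le\eta L\sum_{j\le i}e_j\le hL\Delta.
\]
Summing the updates \eqref{eq:method} gives $z^+=z-\frac\eta2\sum_i(F_iu_i+F_iv_i)$. Since $hF=\eta\sum_iF_i$, definition \eqref{eq:pp} becomes
\[
r=\eta\sum_{i=1}^n(F_iz^+-F_im_i)+\eta\sum_{i=1}^n\bigl(F_im_i-\tfrac12(F_iu_i+F_iv_i)\bigr).
\]
The first term has norm at most $hL\cdot hL\Delta$. By Lemma~\ref{lem:mid}, the second has norm at most $\eta\sum_i\frac M8(2e_i)^2=\frac12hM\Delta^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Let $d=\norm{z-z^*}$ and $G=2Ld+\delta$. By \eqref{eq:method},
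\[
\begin{aligned}
z-a_{i-1}&=\eta\sum_{j<i}F_ju_j, & z-u_i&=(z-a_{i-1})+\tfrac\eta2F_ia_{i-1},\\
z-b_i&=\eta\sum_{j\le n}F_ju_j+\eta\sum_{j>i}F_jv_j,\qquad & z-v_i&=(z-b_i)+\tfrac\eta2F_ib_i.
\end{aligned}
\]
Each of these four displacements is a combination of values of the $F_j$ at their own query points. The weights are nonnegative and total at most $2\eta$ for each $j$. Replacing every argument by $z^*$ thus changes each combination by at most
\[
2\eta L\sum_j(d+e_j)\le2hL(d+\Delta).
\]
Since $S_n=0$, the four combinations become
\[
\eta S_{i-1},\qquad \tfrac\eta2(S_{i-1}+S_i),\qquad -\eta S_i,\qquad -\tfrac\eta2(S_{i-1}+S_i).
\]
Consequently,
\[
e_i\le\eta\max\{\norm{S_{i-1}},\norm{S_i}\}+2hL(d+\Delta).
\]
As $S_0=S_n=0$, the squares of these maxima sum to at most $n^3\delta^2$. Taking root mean squares over $i$ gives $\Delta\le h\delta+2hL(d+\Delta)$. Because $2hL\le\frac12$, we get $\Delta\le2hG$, and Proposition~\ref{prop:pair} yields
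\[
\norm r\le2(L^2+MG)\,h^3G.
\]
Finally, $G\le2L\bar R+\sigma_*=2(2Ld_0+\sigma_*)$, so $2(L^2+MG)\le B$.
\end{proof}

\section{Convergence Bounds in the Strongly Monotone Setting}\label{app:strong}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Subtract $z^*$ from \eqref{eq:pp} and take the inner product with $z^{k+1}-z^*$. Assumption~\ref{as:star} gives $(1+\mu h)d_{k+1}\le d_k+\norm{r_k}$. If $d_k\le\bar R$, then Proposition~\ref{prop:error} and $4BLh^2\le\mu$ give $\norm{r_k}\le\frac12\mu hd_k+Bh^3\delta_k$. Hence
\begin{equation}\label{eq:convex}
d_{k+1}\le(1-\theta)d_k+\theta\,\frac{2Bh^2\delta_k}{\mu},\qquad \theta:=\frac{\mu h}{2(1+\mu h)}.
\end{equation}
Since $2Bh^2\delta_k/\mu\le\sigma_*/(2L)\le\bar R$, it follows that $d_{k+1}\le\bar R$. By induction, \eqref{eq:convex} holds for all $k$.

Convexity of the square and Lemma~\ref{lem:prefix} now give
\[
\E d_{k+1}^2\le(1-\theta)\,\E d_k^2+\theta\,\frac{4B^2\sigma_*^2h^4}{\mu^2n}.
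\]
The assumptions force $\mu\le L$, so $\mu h\le\frac14$ and $\theta\ge2\mu h/5$. Iterating proves \eqref{eq:strong}. For the stated choice of $h$, the exponential in \eqref{eq:strong} equals either $e^{-\mu\omega nK/2}$ or $1/(nK^4)$, while $h^4\le(10\log(n^{1/4}K)/(\mu K))^4$. This gives the last claim.
\end{proof}

\section{Convergence Rate in the Monotone Setting}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Subtract $z^*$ from \eqref{eq:pp} and take squared norms. The cross term on the left is nonnegative by Assumption~\ref{as:star}, so
\[
d_{k+1}^2+h_k^2\norm{Fz^{k+1}}^2\le(d_k+\norm{r_k})^2.
\]
Define $\Phi_k:=\bigl(d_k^2+\sum_{j<k}h_j^2\norm{Fz^{j+1}}^2\bigr)^{1/2}$. Then $\Phi_{k+1}^2\le\Phi_k^2+2d_k\norm{r_k}+\norm{r_k}^2$. Since $d_k\le\Phi_k$, this implies
\begin{equation}\label{eq:phi}
\Phi_{k+1}\le\Phi_k+\norm{r_k}.
\end{equation}

Fix any sequence of permutations and let
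\[
R:=2d_0+2B\sum_{j\ge0}h_j^3\delta_j.
\]
By \eqref{eq:steps} and Lemma~\ref{lem:prefix}, $R\le\bar R$. We claim that $\Phi_k\le R$ for all $k$. This is clear for $\Phi_0=d_0$. If it holds up to index $k$, then Proposition~\ref{prop:error} applies to epochs $0,\dots,k$, and \eqref{eq:phi} gives
\[
\Phi_{k+1}\le\Bigl(d_0+B\sum_{j\le k}h_j^3\delta_j\Bigr)+2BLR\sum_{j\le k}h_j^3\le\frac R2+\frac R2.
\]
Thus $\sum_kh_k^2\norm{Fz^{k+1}}^2\le R^2$, which proves (i). For uniform permutations, Minkowski's inequality and Lemma~\ref{lem:prefix} give
\[
(\E R^2)^{1/2}\le2d_0+\frac{2B\sigma_*}{\sqrt n}\sum_jh_j^3\le\sqrt Q,
\]
which proves (ii).

The schedule in (iii) is decreasing, and
\[
\sum_{k\ge0}h_k^3\le h_0^3\Bigl(1+\int_2^\infty\frac{2(\log2)^3}{x(\log x)^3}\,dx\Bigr)=(1+\log2)h_0^3\le2h_0^3.
\]
So \eqref{eq:steps} holds. Moreover $h_0\ge2h_2\ge2h_{K+1}$, and hence
\[
\sum_{k=0}^{K-1}h_k^2\ge(K+3)h_{K+1}^2=(h_0\,2^{1/3}\log2)^2\,\frac{(K+3)^{1/3}}{(\log(K+3))^2}.
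\]
Keep the first $K$ terms in (i) and (ii), and bound the minimum by the weighted average. This proves (iii). \qed

\subsection{Comparison with the Formal Statement of Chae et al.}\label{app:compare}

This subsection is not part of the proof. It checks that the explicit bound for \segffa{} in \cite[Theorem~G.4]{CYK} follows from \eqref{eq:rate}.

That theorem uses the schedule in (iii). With $S=\sum_k(h_kL)^3$, its hypotheses include \eqref{eq:variance} and
\begin{equation}\label{eq:theirs}
h_0^2L^2+\frac{3h_0C_{\mathsf{1A}}^2}{L^3}+\frac{3h_0D_{\mathsf{1A}}^2}{L}\,e^S\Bigl(d_0^2+\frac{6SV_{\mathsf{1A}}^2}{L^6}\Bigr)\le1.
\end{equation}
Its conclusion is \eqref{eq:rate}, with the minimum over $0\le k\le K$ and with $Q$ replaced by\footnote{The statement in \cite{CYK} prints $\eta_0^2n^2=h_0^2$ as a multiplier. The last display of its proof shows that this factor belongs in the denominator, as in \eqref{eq:rate}.}
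\[
Q':=\frac{e^{3/2}}{\lambda}\Bigl(d_0^2+\frac{3V_{\mathsf{2A}}}{nL^6}\Bigr),\qquad 0<\lambda\le1.
\]
By their definitions, the constants satisfy $C_{\mathsf{1A}}\ge7L^2$, $D_{\mathsf{1A}}\ge M$, $V_{\mathsf{1A}}\ge L^2\sigma$, and $V_{\mathsf{2A}}\ge L^4\sigma^2$.

Put $t=h_0L$. Since $S\ge t^3$ and $\sigma\ge\sigma_*$, condition \eqref{eq:theirs} implies
\[
147t\le1,\qquad t\,(Md_0/L)^2\le1,\qquad t^4(M\sigma_*/L^2)^2\le1.
\]
Therefore $t\le\frac14$ and
\[
8BLh_0^3=t^3\Bigl(16+\frac{64Md_0}{L}+\frac{32M\sigma_*}{L^2}\Bigr)\le16t^3+64t^{5/2}+32t\le112t<1,
\]
so Theorem~\ref{thm:main}(iii) applies. Finally, $(2a+b)^2\le4.4a^2+11b^2$ and $4.4<e^{3/2}$ give
\[
Q\le4.4\,d_0^2+\frac{11\sigma_*^2}{4nL^2}\le Q'.
\]

\begin{rmk}[Other methods that match EG]
Chae et al.\ note that their rate extends to any method whose epoch matches EG with a third-order error. Our argument gives this extension too, with constants depending on the method. Write $w=z-hFz$ and $z^+=z-hFw+s$, and define $r$ by \eqref{eq:pp}. Then $r-s=h(Fz^+-Fw)$ and $z^+-w=s+h(Fz-Fw)$, so
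\[
\norm{r-s}\le hL\norm s+h^3L^2\norm{Fz}.
\]
For $hL\le\frac14$, it follows that $r=O(h^3)$ uniformly on a bounded set if and only if $s=O(h^3)$ there. Such a method therefore has $\norm r\le Ah^3$ on the ball $\norm{z-z^*}\le d_0+1$, for some constant $A$. If $A\sum_kh_k^3\le1$, induction on \eqref{eq:phi} gives $\Phi_k\le d_0+1$ for all $k$, and the rate follows as in part (iii).
\end{rmk}

\end{document}
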